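# Anchored Gradient Methods for Online DR-Submodular Maximization with an Optimal Long-Term Budget Surplus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of a monotone DR-submodular function over a general convex set under a stochastic linear budget. With semi-bandit feedback, Nie, Aggarwal and Quinn obtained $\frac12$-regret $\mathcal O(\sqrt T)$ and constraint violation $\mathcal O(T^{3/4})$. Under the same assumptions, we keep the regret at $\mathcal O(\sqrt T)$ and reduce the violation to $\mathcal O(\sqrt T)-\theta\xi T$, with high probability. Here $\xi\ge0$ is the unknown budget slack of the cheapest action, and $\theta$ is any positive constant below $1-\ln2\approx0.307$. Whenever there is slack, a linear part of the budget is therefore saved, and all but $\tilde{\mathcal O}(\xi^{-2})$ actions are individually feasible. We prove that the constant $1-\ln2$ is optimal. We also obtain the same guarantees, up to factors polynomial in the dimension and $\log T$, when the learner sees only the reward and the cost of its action. For this feedback, the best previous $\frac12$-regret we know of is $\mathcal O(T^{3/4})$, even without a budget.

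## 1 Introduction

Many sequential allocation problems have diminishing returns. An advertiser who divides spending among websites gains less from one more unit on a site as its exposure there, or elsewhere, grows. *DR-submodular* functions model this effect. They need not be concave, so a learner is compared with a fraction $\alpha$ of the best fixed action's reward, and its shortfall is called the $\alpha$-regret.

The advertiser also faces random prices and a budget that covers the whole campaign. Nie, Aggarwal and Quinn [13] studied such *long-term constraints* over a general convex action set $\mathcal K$. Their main theorem concerns *semi-bandit feedback*, in which a noisy gradient is available only at the played point. It gives $\frac12$-regret $\mathcal O(\sqrt T)$ and overspending $\mathcal O(T^{3/4})$.

The natural way to improve this theorem is to linearize the utility and call a better algorithm for constrained online convex optimization (OCO), such as that of [22]. This leads to violation $\tilde{\mathcal O}(\sqrt T)$, which we take as the rate to beat. The approach has a limit. If reward and cost both equal $x\in[0,1]$ and the per-round budget is $1/2$, each unit of budget saved is a unit of exact regret. A method with $\mathcal O(\sqrt T)$ exact regret on linear utilities can thus save only $\mathcal O(\sqrt T)$.

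We show that $\frac12$-regret has no such limit. A constant fraction of every action can be given to an *arbitrary* point of $\mathcal K$, which we call the anchor, with no loss in the approximation ratio. A cheap anchor saves budget, and a random anchor provides exploration.

**Our Contributions:** Let $\xi\ge0$ be the per-round budget minus the least expected cost of an action. Fix any $\theta\in(0,1-\ln2)$.

1. Under semi-bandit feedback, we obtain $\frac12$-regret $\mathcal O(\sqrt T)$ and violation $\mathcal O(\sqrt T)-\theta\xi T$ (Theorem 1). Even if underspending rounds may not offset overspending rounds, the violation is $\tilde{\mathcal O}(\min\{\sqrt T,1/\xi\})$. The bounds are dimension-free and hold for every $T$. The algorithm does not know $\xi$, and the regret bound does not depend on it.
2. Under *bandit feedback*, where only two scalars are observed per round, we obtain $\frac12$-regret $\tilde{\mathcal O}(d^2\sqrt T)$ and violation $\tilde{\mathcal O}(d^2\sqrt T)-\theta\xi T$ in dimension $d$ (Theorem 2).
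3. We show that any $\theta>1-\ln2$ forces linear $\frac12$-regret (Theorem 3). The rates $\sqrt T$ and $\min\{\sqrt T,1/\xi\}$ are also optimal up to logarithms (Theorem 4).

**Regarding the approximation ratio:** When $\mathbf 0\in\mathcal K$, the ratio $1-1/e$ is attainable, so one expects some saving at ratio $1/2$. For general $\mathcal K$ there is no such margin to trade, since beating $1/2$ by a constant requires exponentially many queries in $\mathcal K$ [16]. Our results show that the worst-case saving at ratio $1/2$ is nevertheless the same in both cases.

Table 1: Guarantees for monotone DR-submodular utilities. "Full" cost feedback reveals the cost function of the round. † The result of [22] is stated for OCO and is applied here to the linearized utilities.

| Reference | Region | Utility feedback | Cost feedback | Approx. | Regret | Con. Viol. |
|---|---|---|---|---|---|---|
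| [3, 18, 19] | $\mathbf 0\in\mathcal K$ | $\sqrt T$ exact gradients | full | $1-1/e$ | $\mathcal O(\sqrt T)$ | $\tilde{\mathcal O}(\sqrt T)$ |
| [13, Thm. 2] | general | one gradient, possibly outside $\mathcal K$ | full | $1-1/e$ | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| [13, Thm. 1] | general | semi-bandit | full | $1/2$ | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| [22]† | general | semi-bandit | full | $1/2$ | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T\log T)$ |
| [16, Cor. 4.6] | general | bandit | no budget | $1/2$ | $\mathcal O(T^{3/4})$ | n/a |
| **Theorem 1** | general | semi-bandit | full | $1/2$ | $\mathcal O(\sqrt T)$ | $\mathcal O(\sqrt T)-\theta\xi T$ |
| **Theorem 2** | general | bandit | bandit | $1/2$ | $\tilde{\mathcal O}(d^2\sqrt T)$ | $\tilde{\mathcal O}(d^2\sqrt T)-\theta\xi T$ |

## 2 Related Works

**Online DR-submodular Maximization with Long-Term Constraints** Stochastic budgets were first handled by Frank–Wolfe methods, which need $\mathbf 0\in\mathcal K$ and $\sqrt T$ gradients per round [3, 18, 19]. The closest work is [13], whose model we adopt. We also use the optimistic empirical constraint of [13, 18].

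**Online Convex Optimization with Long-Term Constraints** Regret and violation of order $\sqrt T$ are known under Slater's condition [21], and without it at the price of a logarithm [22]. Aggarwal [1] treats noisy constraint values. Strict feasibility makes zero violation possible [8, 10], and mixing an optimistic action with a known safe one is an established device [8, 14]. Under exact regret, the weight on the safe action must in general tend to zero. Ours stays constant.

**Online Monotone DR-submodular Maximization** Gradient ascent attains the ratio $1/2$ [2, 7]. Non-oblivious search [4, 23] attains $1-1/e$ by averaging gradients, with exponential weights, along a segment from the origin. Lemma 2 borrows this weighting. Segments that start at a point of least $\ell_\infty$ norm are used for non-monotone utilities [15], with a ratio that depends on that point. The new feature of Lemma 2 is that the segment starts anywhere and stops early, yet retains the optimal ratio.

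## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $\Pi_{\mathcal S}$ for projection onto a closed convex set $\mathcal S$. The order $\preceq$ and the maximum $\vee$ are coordinatewise. We set $[u]_+=\max\{u,0\}$ and $[T]=\{1,\dots,T\}$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

### 3.2 Concentration

We use the following inequality of Pinelis [17, Theorem 3.5]. Let $\zeta_1,\dots,\zeta_n$ be martingale differences in a Euclidean space, with $\|\zeta_i\|\le c$. For each $u>0$, with probability at least $1-2e^{-u}$,

$$\max_{s\le n}\Big\|\sum_{i\le s}\zeta_i\Big\|\le c\sqrt{2nu}.\tag{1}$$

### 3.3 DR-Submodular Functions

Let $\mathcal X\subset\mathbb R^d_+$ be a compact box with lowest corner $\mathbf 0$. A differentiable $f:\mathcal X\to\mathbb R_+$ is *monotone DR-submodular* if $\nabla f(\mathbf x)\succeq\nabla f(\mathbf y)\succeq\mathbf 0$ whenever $\mathbf x\preceq\mathbf y$. Such a function is Lipschitz, because its gradient lies between $\mathbf 0$ and $\nabla f(\mathbf 0)$. The first lemma is standard.

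**Lemma 1.** *For such an $f$ and all $\mathbf x,\mathbf y\in\mathcal X$, we have $f(\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf y\rangle$.*

Indeed, $f(\mathbf y)\le f(\mathbf x\vee\mathbf y)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf x\vee\mathbf y-\mathbf x\rangle$, and $\mathbf x\vee\mathbf y-\mathbf x\preceq\mathbf y$.

The analysis in [13] rests on the inequality $f(\mathbf y)-2f(\mathbf x)\le\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle$ of [7]. We replace it by an inequality with a free third point. For $\kappa\in(0,1)$, put

$$L=\frac{\ln(1+\kappa)}{\kappa},\qquad q=\frac{1-\kappa}{2}.$$

Since $\int_0^Le^{\kappa z}dz=1$, there is a random variable $Z$ with density $e^{\kappa z}$ on $[0,L]$. As $\kappa$ increases from $0$ to $1$, the value $L$ decreases from $1$ to $\ln2$.

**Lemma 2 (Anchored inequality).** *Let $f:\mathcal X\to\mathbb R_+$ be monotone DR-submodular. Let $\mathbf a,\mathbf w,\mathbf y\in\mathcal X$, and write $\mathbf x(z)=z\mathbf w+(1-z)\mathbf a$. Then*

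$$f(\mathbf y)-2\Big[(1-q)f(\mathbf x(L))+q\,\mathbb Ef(\mathbf x(Z))\Big]\le\big\langle\mathbb E\nabla f(\mathbf x(Z)),\,\mathbf y-\mathbf w\big\rangle.\tag{2}$$

The proof is in Appendix A. Every point $\mathbf x(z)$ in (2) puts weight at least $1-L$ on the anchor $\mathbf a$, and nothing is assumed about $f(\mathbf a)$. The statement is invariant under translation, so it also holds on boxes with any other lowest corner.

## 4 Problem Statement

In round $t\in[T]$, the learner plays $\mathbf x_t$ in a known set $\mathcal K\subseteq\mathcal X$. It earns $f_t(\mathbf x_t)$ and spends $\langle\mathbf p_t,\mathbf x_t\rangle$ from a total budget $B_T=bT$. The utility $f_t$, the gradient oracle $\tilde\nabla f_t$ and the cost vector $\mathbf p_t$ are i.i.d. across rounds and independent of the learner's random choices. Write

$$f=\mathbb Ef_t,\qquad\mathbf p=\mathbb E\mathbf p_t,\qquad g(\mathbf x)=\langle\mathbf p,\mathbf x\rangle-b.$$

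Under semi-bandit feedback, the learner observes $f_t(\mathbf x_t)$, $\tilde\nabla f_t(\mathbf x_t)$ and $\mathbf p_t$. Under bandit feedback, it observes only $f_t(\mathbf x_t)$ and $\langle\mathbf p_t,\mathbf x_t\rangle$. We write $\mathbb E_t$ for expectation given the first $t-1$ rounds.

As in [13], we suppose that $\min_{\mathcal K}\langle\mathbf p,\cdot\rangle\le b<\max_{\mathcal K}\langle\mathbf p,\cdot\rangle$, and we use the following assumptions.

**Assumption 1.** $\mathcal K$ is compact and convex, its diameter is $D$, and $\|\mathbf x\|\le r$ on $\mathcal K$.

**Assumption 2.** The mean utility $f:\mathcal X\to\mathbb R_+$ is monotone DR-submodular.

**Assumption 3.** Almost surely, $\mathbf p_t\succeq\mathbf 0$ and $\|\mathbf p_t\|\le\beta$.

**Assumption 4.** For $\mathbf x\in\mathcal K$, we have $\mathbb E\tilde\nabla f_t(\mathbf x)=\nabla f(\mathbf x)$ and $\|\tilde\nabla f_t(\mathbf x)\|\le G$.

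Let $\mathcal K^*=\{\mathbf x\in\mathcal K:g(\mathbf x)\le0\}$, and let $\mathbf x^*$ maximize $f$ on $\mathcal K^*$. Let $\mathbf x^\circ$ minimize $g$ on $\mathcal K$. The *slack* is $\xi=-g(\mathbf x^\circ)\ge0$. We allow $\xi=0$, so Slater's condition is not assumed. All costs lie in $[0,\beta r]$, and hence

$$\xi\le\beta r,\qquad g(\mathbf x)\le\beta r-\xi,\qquad|\langle\mathbf p_t,\mathbf x\rangle-b|\le\beta r\qquad(\mathbf x\in\mathcal K).\tag{3}$$

**Definition 1.** The $\alpha$-regret is $R_T^\alpha=\alpha Tf(\mathbf x^*)-\sum_{t=1}^Tf(\mathbf x_t)$. We abbreviate $R_T=R_T^{1/2}$.

This is the quantity that is denoted $\mathbb E[R_T]$ and bounded in [13].

**Definition 2.** The *total violation* is $C_T=\sum_{t=1}^Tg(\mathbf x_t)$. The *hard violation* is $V_T=\sum_{t=1}^T[g(\mathbf x_t)]_+$.

The measure used in [13] is $C_T$. A negative value of $C_T$ is a budget surplus.

## 5 An Anchored Gradient Algorithm under Semi-bandit Feedback

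Algorithm 1 maintains two points. The point $\mathbf w_t$ follows projected gradient ascent [24] on an optimistic estimate of $\mathcal K^*$. The anchor $\mathbf a_t$ is the action that currently looks cheapest. The played point is drawn from the segment between them, with the law that appears in Lemma 2.

For a failure probability $\varepsilon\in(0,1)$, define

$$\ell=\ln\frac{32}\varepsilon,\qquad\mu_t=\min\Big\{t,\frac Tt\Big\},\qquad\gamma_t=4\beta r\sqrt{\frac{\ell+\ln\mu_t}{t}}\quad(t\in[T]),\qquad\gamma_0=\beta r.$$

---

**Algorithm 1** Anchored Gradient Ascent (Semi-bandit Feedback)

**Input:** $\mathcal K$, $T$, $\varepsilon$, and $\kappa\in(0,1)$. Set $\eta=qD/(G\sqrt T)$ and choose $\mathbf w_1=\mathbf a_1\in\mathcal K$.

For $t=1,\dots,T$:

1. Independently draw $I_t\sim\mathrm{Bernoulli}(q)$ and a copy $Z_t$ of $Z$. Set $z_t=Z_t$ if $I_t=1$, and $z_t=L$ otherwise.
2. Play $\mathbf x_t=z_t\mathbf w_t+(1-z_t)\mathbf a_t$, and set $\mathbf u_t=(I_t/q)\tilde\nabla f_t(\mathbf x_t)$.
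3. Set $\hat{\mathbf p}_t=\frac1t\sum_{s\le t}\mathbf p_s$ and $\hat g_t(\mathbf x)=\langle\hat{\mathbf p}_t,\mathbf x\rangle-b$.
4. Set $\mathcal K_t=\{\mathbf x\in\mathcal K:\hat g_t(\mathbf x)\le\gamma_t\}$, or $\mathcal K_t=\mathcal K$ if that set is empty.
5. Set $\mathbf w_{t+1}=\Pi_{\mathcal K_t}(\mathbf w_t+\eta\mathbf u_t)$ and $\mathbf a_{t+1}\in\arg\min_{\mathcal K}\hat g_t$.

---

Throughout this section, $\theta=1-L$. Every $\theta\in(0,1-\ln2)$ corresponds to some $\kappa$. For example, $\kappa=3/4$ gives $\theta>1/4$ and $q=1/8$.

Three lemmas prepare the main theorem. Their proofs are in Appendix B. The first controls the estimated constraint.

**Lemma 3.** *Let $\mathcal E$ be the event that $|\hat g_t(\mathbf x)-g(\mathbf x)|\le\gamma_t$ for all $t\in[T]$ and $\mathbf x\in\mathcal K$. Then $\mathbb P(\mathcal E)\ge1-\varepsilon/2$.*

The second bounds the cost of every action.

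**Lemma 4.** *On $\mathcal E$, for all $t\in[T]$, we have $\mathbf x^*\in\mathcal K_t$ and $g(\mathbf x_t)\le2\gamma_{t-1}-\theta\xi$.*

The third sums the confidence widths. When $\xi>0$, put

$$\Lambda=\Big(\frac{8\beta r}{\theta\xi}\Big)^2,\qquad N=2\Lambda\ln\frac{64\Lambda}{\varepsilon}.$$

**Lemma 5.** *We have $2\sum_{t=0}^{T}\gamma_t\le34\beta r\sqrt{T\ell}$. If $\xi>0$, then $2\gamma_t\le\theta\xi$ for $N\le t\le T$, and the terms $2\gamma_t$ with $t<N$ sum to at most $3\theta\xi N$.*

**Theorem 1.** *Suppose that Assumptions 1–4 hold, and fix $\theta\in(0,1-\ln2)$ with its corresponding $\kappa$. For every $T\ge1$, with probability at least $1-\varepsilon$, Algorithm 1 satisfies*

$$R_T\le\frac{5GD}{1-\kappa}\sqrt{T\ell},\qquad C_T\le34\beta r\sqrt{T\ell}-\theta\xi T,\qquad V_T\le34\beta r\sqrt{T\ell}.$$

*If $\xi>0$, then on the same event $g(\mathbf x_t)\le0$ for all $t\ge N+1$, and*

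$$V_T\le3\theta\xi N=\mathcal O\Big(\frac{\beta^2r^2}{\theta\xi}\log\frac{\beta r}{\theta\xi\varepsilon}\Big).$$

*Proof.* On $\mathcal E$, all claims about $C_T$, $V_T$ and $g(\mathbf x_t)$ follow by inserting Lemma 5 into Lemma 4. It remains to bound the regret.

On $\mathcal E$ we have $\mathbf x^*\in\mathcal K_t$, so projecting does not increase the distance to $\mathbf x^*$. Therefore

$$\|\mathbf w_{t+1}-\mathbf x^*\|^2\le\|\mathbf w_t-\mathbf x^*\|^2-2\eta\langle\mathbf u_t,\mathbf x^*-\mathbf w_t\rangle+\eta^2G^2/q^2.$$

Summing over $t$ gives

$$\sum_{t=1}^T\langle\mathbf u_t,\mathbf x^*-\mathbf w_t\rangle\le\frac{D^2}{2\eta}+\frac{\eta TG^2}{2q^2}=\frac{GD}{q}\sqrt T.\tag{4}$$

The points $\mathbf w_t$ and $\mathbf a_t$ are determined by the first $t-1$ rounds. With $\mathbf x(z)=z\mathbf w_t+(1-z)\mathbf a_t$, the sampling rule gives

$$\mathbb E_tf(\mathbf x_t)=(1-q)f(\mathbf x(L))+q\,\mathbb E_Zf(\mathbf x(Z)),\qquad\mathbb E_t\mathbf u_t=\mathbb E_Z\nabla f(\mathbf x(Z)).$$

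Define

$$Y_t=f(\mathbf x^*)-2f(\mathbf x_t)-\langle\mathbf u_t,\mathbf x^*-\mathbf w_t\rangle.\tag{5}$$

Lemma 2 says exactly that $\mathbb E_tY_t\le0$. This step does not use $\mathcal E$.

By Assumption 4 and Jensen's inequality, $f$ is $G$-Lipschitz on $\mathcal K$. Since $q\le1/2$,

$$|Y_t-\mathbb E_tY_t|\le2GD+2GD/q\le3GD/q.$$

By (1), with probability at least $1-\varepsilon/2$ we have $\sum_tY_t\le(3GD/q)\sqrt{2T\ell}$. Intersect this event with $\mathcal E$ and add (4). As $\ell\ge3$, we obtain

$$2R_T\le\frac{GD}{q}\big(1+3\sqrt{2\ell}\big)\sqrt T\le\frac{5GD}{q}\sqrt{T\ell}.$$

Finally, $2q=1-\kappa$. $\square$

In particular, $C_T\le0$ as soon as $T\ge(34\beta r/(\theta\xi))^2\ell$. By (1), the realized overspending $\sum_t\langle\mathbf p_t,\mathbf x_t\rangle-B_T$ is within $\mathcal O(\beta r\sqrt{T\ell})$ of $C_T$ with high probability. The surplus therefore also appears in the amount actually spent.

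**Remark 1 (Computation).** A round can be implemented with one linear minimization and $\mathcal O(\log T)$ projections onto $\mathcal K$ itself. Only constants change if the level $\gamma_t$ in step 4 is replaced by any level in $[\gamma_t,2\gamma_t]$.

Put $\mathbf v=\mathbf w_t+\eta\mathbf u_t$ and $\mathbf y_\nu=\Pi_{\mathcal K}(\mathbf v-\nu\hat{\mathbf p}_t)$ for $\nu\ge0$. This point minimizes $\frac12\|\cdot-\mathbf v\|^2+\nu\hat g_t$ on $\mathcal K$, so it is the projection of $\mathbf v$ onto $\mathcal K\cap\{\hat g_t\le\hat g_t(\mathbf y_\nu)\}$. The map $\nu\mapsto\hat g_t(\mathbf y_\nu)$ is nonincreasing and $\beta^2$-Lipschitz. On $\mathcal E$, comparison with $\mathbf x^*$ shows that it is at most $2\gamma_t$ at $\nu=2D^2/\gamma_t$. We accept $\mathbf y_0$ if $\hat g_t(\mathbf y_0)\le2\gamma_t$. Otherwise, bisection finds a level in $[\gamma_t,2\gamma_t]$ in $\mathcal O(\log T)$ steps.

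## 6 Bandit Feedback Case

We now remove both the gradient and the cost vector from the feedback. The following assumption replaces Assumption 4.

**Assumption 5.** Almost surely, $|f_t(\mathbf x)|\le M$ on $\mathcal K$.

The one-point gradient estimator of [5] normally needs a vanishing perturbation, which leads to the rate $T^{3/4}$. Lemma 2 holds for every anchor, so we can perturb the anchor by a *constant* amount. The same perturbation estimates the cost. We discard actions that are clearly too expensive by phased elimination (see [11]).

The surviving sets may be thin, so we rescale them by John's theorem [9]. It states that a compact convex set of dimension $k\ge1$ has affine coordinates on its affine hull in which it contains $\mathbb B$ and lies in $k\mathbb B$.

Fix $\kappa,\sigma\in(0,1)$. In this section, let

$$\theta=(1-L)(1-\sigma),\qquad\lambda=2d+2\ln(2T),\qquad S=\frac{\lambda}{q\sigma(1-L)},\qquad\ell'=\ln\frac{6(1+\log_2T)}{\varepsilon}.$$

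Again, every $\theta\in(0,1-\ln2)$ is attainable. Let $\pi$ be the probability density proportional to $e^{-\lambda\|\mathbf v\|}$ on the unit ball of the current coordinates.

---

**Algorithm 2** Anchored Gradient Ascent (Bandit Feedback)

**Input:** $\mathcal K$, $T$, $\varepsilon$, $\kappa$, $\sigma$. Set $\mathcal K^{(0)}=\mathcal K$ and choose $\mathbf a^{(0)}\in\mathcal K$.

For $j=0,1,\dots$, put $n=2^j$ and run the following phase on rounds $n\le t<2n$, stopping after round $T$.

1. If $\mathcal K^{(j)}$ is a single point, play it in all remaining rounds. Otherwise choose affine coordinates with $\mathbb B\subseteq\mathcal K^{(j)}\subseteq d\mathbb B$, and use them throughout the phase. Reset $\mathbf w_n=\mathbf 0$ and set $\eta_j=d/(MS\sqrt n)$.
2. In round $t$, draw $I_t,z_t$ as in Algorithm 1 and, independently, $\mathbf v_t\sim\pi$. Play
$$\mathbf x_t=z_t\mathbf w_t+(1-z_t)\big((1-\sigma)\mathbf a^{(j)}+\sigma\mathbf v_t\big).$$
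Let $c_t$ be the observed cost minus $b$, and set
$$\mathbf s_t=\frac{\lambda I_t}{q\sigma(1-z_t)}\frac{\mathbf v_t}{\|\mathbf v_t\|},\qquad\mathbf u_t=f_t(\mathbf x_t)\mathbf s_t,\qquad\mathbf w_{t+1}=\Pi_{\mathcal K^{(j)}}(\mathbf w_t+\eta_j\mathbf u_t).$$
3. At the end of the phase, let $\bar c$, $\bar{\mathbf x}$ and $\hat{\mathbf P}$ be the phase averages of $c_t$, $\mathbf x_t$ and $c_t\mathbf s_t$. Set
$$\hat g^{(j)}(\mathbf x)=\bar c+\langle\hat{\mathbf P},\mathbf x-\bar{\mathbf x}\rangle,\qquad\Gamma_j=7\beta rdS\sqrt{\ell'/n}.$$
4. Set $\mathcal K^{(j+1)}=\{\mathbf x\in\mathcal K^{(j)}:\hat g^{(j)}(\mathbf x)\le\Gamma_j\}$, or keep $\mathcal K^{(j)}$ if that set is empty. Choose $\mathbf a^{(j+1)}\in\arg\min_{\mathcal K^{(j)}}\hat g^{(j)}$.

---

Each action is a convex combination of points of $\mathcal K^{(j)}$, and $\|\mathbf s_t\|\le S$. The next lemma shows that both estimators have negligible bias.

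**Lemma 6.** *In each phase with $\dim\mathcal K^{(j)}\ge1$, there is a $\delta\in[0,1/(2T)]$ such that, for each round $t$ of the phase:*

*(i) $f(\mathbf y)-2\mathbb E_tf(\mathbf x_t)\le\langle\mathbb E_t\mathbf u_t,\mathbf y-\mathbf w_t\rangle+\delta M$ for all $\mathbf y\in\mathcal K^{(j)}$;*

*(ii) $\mathbb E_t[c_t\mathbf s_t]=(1-\delta)\mathbf P$, where $\mathbf P$ is the gradient of $g$ in the coordinates of the phase.*

**Theorem 2.** *Suppose that Assumptions 1–3 and 5 hold, and let $H=28\beta rdS\sqrt{\ell'}$. With probability at least $1-\varepsilon$, Algorithm 2 satisfies*

$$R_T\le16MdS\sqrt{T\ell'}\qquad\text{and}\qquad g(\mathbf x_t)\le\frac H{\sqrt t}-\theta\xi\quad\text{for all }t\in[T].$$

*Consequently, $C_T\le2H\sqrt T-\theta\xi T$ and $V_T\le\min\{2H\sqrt T,\,2H^2/(\theta\xi)\}$. For fixed $\kappa$ and $\sigma$, we have $dS=\mathcal O(d(d+\log T))$.*

The proofs are in Appendices C and D.

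**Remark 2 (Adversarial utilities).** Both regret proofs use the utility one round at a time. They apply unchanged to any sequence of monotone DR-submodular mean utilities fixed in advance, with $\mathbf x^*$ maximizing their sum on $\mathcal K^*$. Keeping the set and anchor fixed in Algorithm 2 thus gives $\tilde{\mathcal O}(d^2\sqrt T)$ bandit $\frac12$-regret against an oblivious adversary with no budget. This improves on the dependence $T^{3/4}$ in [15, 16].

## 7 Lower Bounds

The first lower bound limits the surplus. It holds even with known costs, exact values and gradients, and $\mathbf 0\in\mathcal K$. Its proof uses the hidden-set method of [6, 12, 16, 20], with an exponential profile as in [16, Section 7].

**Theorem 3.** *Let $\alpha\in(0,1]$ and $\theta\in[0,1]$, and let $n\ge4$ and $T\ge2$ be integers. There is a finite family of instances satisfying Assumptions 1–5, with*

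$$d=n\lceil n^2\ln T\rceil,\qquad\xi=M=1,\qquad r=\sqrt2,\qquad G=\beta=\sqrt n,$$

*for which the following holds. If an algorithm with semi-bandit feedback has $\mathbb EC_T\le-\theta\xi T$ on every instance of the family, then on some instance*

$$\mathbb ER_T^\alpha\ge\Big(\alpha-1+e^{\theta-1}-\frac3n\Big)T-1.$$

For $\alpha=1/2$ and $\theta>1-\ln2$, a large constant $n$ makes this bound linear in $T$, while $d=\mathcal O(\log T)$. Hence the constant $1-\ln2$ in Theorems 1 and 2 cannot be increased, even if their error terms are relaxed to $\mathrm{poly}(d)\,T^{1-c}$ for some $c>0$. Taking $\alpha=1-1/e$ shows that no linear surplus can be guaranteed at that ratio.

The remaining rates are matched by standard testing arguments.

**Theorem 4.** *Fix $T$ and an algorithm with semi-bandit feedback. There are instances satisfying Assumptions 1–5, with $d,r,G,\beta,M$ bounded by absolute constants, as follows.*

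*(i) For each $\xi\in[0,1/16]$, some instance with slack $\xi$ has $\mathbb EV_T\ge\min\{\sqrt T/24,\,1/(576\xi)\}$. If $\xi\le1/(24\sqrt T)$, some instance with slack $\xi$ has $\mathbb EC_T\ge\sqrt T/24$.*

*(ii) Some instance has $\mathbb ER_T\ge\sqrt T/64$.*

Part (i) places no condition on the regret. Up to logarithms, Algorithm 1 therefore has the least worst-case hard violation available even to a learner that ignores utility. The proofs are in Appendices E and F.

## 8 Conclusions

At the optimal ratio $1/2$, square-root regret is compatible with saving any fraction below $1-\ln2$ of the budget slack, and with no fraction above it. This holds over general convex sets, without knowledge of the slack, and even under bandit feedback. We have not determined the optimal regret at the endpoint $\theta=1-\ln2$, where our constants diverge, or the optimal dependence on $d$ under bandit feedback.

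## A Proof of Lemma 2

For $z\in[0,L]$, put

$$h(z)=f(\mathbf x(z)),\qquad A(z)=\langle\nabla f(\mathbf x(z)),\mathbf a\rangle,\qquad W(z)=\langle\nabla f(\mathbf x(z)),\mathbf w\rangle.$$

Then $h$ is Lipschitz and $h'=W-A$. We bound $A$ and $W$ by following a two-leg path, from $\mathbf 0$ to $(1-L)\mathbf a$ and then to $\mathbf x(L)$. Both legs lie in $\mathcal X$.

*First leg.* For $s\in[0,1-L]$ and $z\in[0,L]$, we have $s\mathbf a\preceq\mathbf x(z)$. Diminishing returns and $f(\mathbf 0)\ge0$ give

$$f((1-L)\mathbf a)\ge\int_0^{1-L}\langle\nabla f(s\mathbf a),\mathbf a\rangle\,ds\ge(1-L)A(z).$$

The weight $e^{\kappa z}-1$ is nonnegative, and its integral over $[0,L]$ is exactly $1-L$. Therefore

$$\int_0^L(e^{\kappa z}-1)A(z)\,dz\le f((1-L)\mathbf a).\tag{6}$$

*Second leg.* For $z\in[0,L]$, we have $z\mathbf w+(1-L)\mathbf a\preceq\mathbf x(z)$. Thus

$$\int_0^LW(z)\,dz\le\int_0^L\langle\nabla f(z\mathbf w+(1-L)\mathbf a),\mathbf w\rangle\,dz=h(L)-f((1-L)\mathbf a).\tag{7}$$

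Since $e^{\kappa L}-1=\kappa$, integration by parts gives

$$\int_0^L(e^{\kappa z}-1)h'(z)\,dz=\kappa h(L)-\kappa\,\mathbb Eh(Z).\tag{8}$$

The integrands on the left of (6), (7) and (8) add up to $e^{\kappa z}W(z)$. Hence

$$\mathbb EW(Z)\le(1+\kappa)h(L)-\kappa\,\mathbb Eh(Z).$$

Now apply Lemma 1 at $\mathbf x(Z)$ and take expectations:

$$\begin{aligned}f(\mathbf y)&\le\mathbb Eh(Z)+\mathbb EW(Z)+\langle\mathbb E\nabla f(\mathbf x(Z)),\mathbf y-\mathbf w\rangle\\&\le(1+\kappa)h(L)+(1-\kappa)\mathbb Eh(Z)+\langle\mathbb E\nabla f(\mathbf x(Z)),\mathbf y-\mathbf w\rangle.\end{aligned}$$

This is (2), because $1+\kappa=2(1-q)$ and $1-\kappa=2q$. $\square$

## B Proofs of Lemmas 3, 4 and 5

*Proof of Lemma 3.* Let $n\le T$ be a power of two. Apply (1) to the first $\min\{2n,T\}$ differences $\mathbf p_s-\mathbf p$, with $c=2\beta$ and $u=\ln(16\mu_n/\varepsilon)$. The failure probability is at most $\varepsilon/(8\mu_n)$.

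For $t\le T$ with $n\le t<2n$, we have $\mu_n\le2\mu_t$. Outside the failure event, therefore,

$$t\|\hat{\mathbf p}_t-\mathbf p\|\le2\beta\sqrt{4t\ln(32\mu_t/\varepsilon)}.$$

This gives $|\hat g_t-g|\le r\|\hat{\mathbf p}_t-\mathbf p\|\le\gamma_t$ on $\mathcal K$. Summing over powers of two, $\sum_n1/\mu_n\le\sum_n(1/n+n/T)\le4$. A union bound completes the proof. $\square$

*Proof of Lemma 4.* On $\mathcal E$, we have $\hat g_t(\mathbf x^*)\le g(\mathbf x^*)+\gamma_t\le\gamma_t$. So the set in step 4 is nonempty and contains $\mathbf x^*$. Moreover,

$$g(\mathbf w_{t+1})\le2\gamma_t,\qquad g(\mathbf a_{t+1})\le\hat g_t(\mathbf x^\circ)+\gamma_t\le2\gamma_t-\xi.$$

Since $g$ is affine and $1-z_{t+1}\ge\theta$, it follows that $g(\mathbf x_{t+1})\le2\gamma_t-\theta\xi$. The bound for $\mathbf x_1$ follows from (3). $\square$

*Proof of Lemma 5.* For $t\in[T]$, since $\ell\ge2$,

$$\ell+\ln\mu_t\le\ell\big(1+\tfrac12\ln(T/t)\big)\le\ell\sqrt{T/t}.$$

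Hence $\gamma_t\le4\beta r\sqrt\ell\,T^{1/4}t^{-3/4}$. Using $\sum_{t=1}^Tt^{-3/4}\le4T^{1/4}$, we get

$$2\sum_{t=0}^T\gamma_t\le2\beta r+32\beta r\sqrt{T\ell}\le34\beta r\sqrt{T\ell}.$$

Now let $\xi>0$. By (3), $\Lambda\ge64$. For real $t\ge N$,

$$\ln\frac{32t}\varepsilon=\ln\frac{64\Lambda}\varepsilon+\ln\frac t{2\Lambda}\le\frac N{2\Lambda}+\frac t{2\Lambda}\le\frac t\Lambda.$$

As $\mu_t\le t$, this yields $2\gamma_t\le8\beta r/\sqrt\Lambda=\theta\xi$ for $N\le t\le T$. By the same display at $t=N$, the terms with $t<N$ sum to at most

$$2\beta r+16\beta r\sqrt{N\ln(32N/\varepsilon)}\le2\beta r+\frac{16\beta rN}{\sqrt\Lambda}=2\beta r+2\theta\xi N.$$

Finally, $\theta\xi N\ge\theta\xi\sqrt\Lambda=8\beta r$, so this is at most $3\theta\xi N$. $\square$

## C Proof of Lemma 6

We work in the coordinates of the phase, whose dimension is $k\in[d]$. Inequality (2) remains valid in these coordinates, because an affine change preserves convex combinations and directional derivatives. Set

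$$\delta=\frac{e^{-\lambda}\operatorname{vol}(\mathbb B)}{\int_{\mathbb B}e^{-\lambda\|\mathbf v\|}d\mathbf v},\qquad\tilde\pi=\pi-\frac{\delta}{\operatorname{vol}(\mathbb B)}\quad\text{on }\mathbb B.$$

Restricting the integral to $\frac12\mathbb B$ shows that $\delta\le2^ke^{-\lambda/2}\le1/(2T)$.

The function $\tilde\pi$ is Lipschitz, vanishes on the unit sphere, satisfies $0\le\tilde\pi\le\pi$, and has integral $1-\delta$. Its gradient is $-\lambda\pi(\mathbf v)\mathbf v/\|\mathbf v\|$ almost everywhere. For every Lipschitz function $\phi$ on $\mathbb B$, integration by parts therefore gives

$$\lambda\,\mathbb E_{\mathbf v\sim\pi}\Big[\phi(\mathbf v)\frac{\mathbf v}{\|\mathbf v\|}\Big]=\int_{\mathbb B}\nabla\phi(\mathbf v)\,\tilde\pi(\mathbf v)\,d\mathbf v.\tag{9}$$

Write $\mathbf a(\mathbf v)=(1-\sigma)\mathbf a^{(j)}+\sigma\mathbf v$ and $\mathbf x(z,\mathbf v)=z\mathbf w_t+(1-z)\mathbf a(\mathbf v)$. Let $\Phi$ be $f$ or $g$. For fixed $z$, apply (9) to $\phi(\mathbf v)=\Phi(\mathbf x(z,\mathbf v))$, whose gradient is $\sigma(1-z)\nabla\Phi(\mathbf x(z,\mathbf v))$. Averaging over $I_t$ and $Z_t$ yields

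$$\mathbb E_t[\Phi(\mathbf x_t)\mathbf s_t]=\int_{\mathbb B}\mathbb E_Z\nabla\Phi(\mathbf x(Z,\mathbf v))\,\tilde\pi(\mathbf v)\,d\mathbf v.\tag{10}$$

The data of round $t$ are independent of the learner's draws. So the left side of (10) equals $\mathbb E_t\mathbf u_t$ when $\Phi=f$, and $\mathbb E_t[c_t\mathbf s_t]$ when $\Phi=g$. Since $\nabla g\equiv\mathbf P$, this proves (ii).

For (i), apply Lemma 2 with anchor $\mathbf a(\mathbf v)$ and integrate against $\tilde\pi$. Since $f\ge0$ and $\tilde\pi\le\pi$, the integral of the bracket in (2) is at most $\mathbb E_tf(\mathbf x_t)$. By (10),

$$(1-\delta)f(\mathbf y)-2\mathbb E_tf(\mathbf x_t)\le\langle\mathbb E_t\mathbf u_t,\mathbf y-\mathbf w_t\rangle.$$

The bound $f(\mathbf y)\le M$ finishes the proof. $\square$

## D Proof of Theorem 2

We show by induction that $\mathcal K^*\subseteq\mathcal K^{(j)}$, outside three failure events per phase. Each event has conditional probability at most $2e^{-\ell'}$. There are at most $1+\log_2T$ phases, so the total failure probability is at most $\varepsilon$.

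The inclusion is trivial for $j=0$. Condition on a history before phase $j$ for which it holds. If $\mathcal K^{(j)}$ is a single point, that point is both $\mathbf x^*$ and $\mathbf x^\circ$. Every remaining round then has nonpositive regret and $g(\mathbf x_t)=-\xi$, as required. Otherwise we argue as follows, using $S\ge4$, $\ell'\ge1$ and $n\delta\le1/2$.

**Regret in the phase.** In the coordinates of the phase, $\|\mathbf x^*-\mathbf w_n\|\le d$ and $\|\mathbf u_t\|\le MS$. The calculation that gave (4) now gives

$$\sum_t\langle\mathbf u_t,\mathbf x^*-\mathbf w_t\rangle\le dMS\sqrt n,$$

where the sum runs over the phase. Define $Y_t$ by (5). Lemma 6(i) gives $\mathbb E_tY_t\le\delta M$, and

$$|Y_t-\mathbb E_tY_t|\le2M+4dMS\le5dMS.$$

By (1), outside one failure event,

$$\sum_t\big(f(\mathbf x^*)-2f(\mathbf x_t)\big)\le dMS\sqrt n+5dMS\sqrt{2n\ell'}+n\delta M\le9dMS\sqrt{n\ell'}.\tag{11}$$

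This also holds if the phase is cut short at round $T$.

**Cost estimate in a complete phase.** By (3), $|c_t|\le\beta r$ and $|g|\le\beta r$ on $\mathbb B$. The latter bound implies $\|\mathbf P\|\le\beta r$. Apply (1) to the martingale differences $c_t\mathbf s_t-(1-\delta)\mathbf P$ and $c_t-g(\mathbf x_t)$. Their norms are at most $2\beta rS$ and $2\beta r$, respectively. Outside two more failure events,

$$\|\hat{\mathbf P}-\mathbf P\|\le2\beta rS\sqrt{2\ell'/n}+\delta\beta r\le3\beta rS\sqrt{\ell'/n},$$

$$|\bar c-g(\bar{\mathbf x})|\le2\beta r\sqrt{2\ell'/n}\le\beta rdS\sqrt{\ell'/n}.$$

Since $\|\mathbf x-\bar{\mathbf x}\|\le2d$ on $\mathcal K^{(j)}$, we obtain $|\hat g^{(j)}-g|\le\Gamma_j$ on $\mathcal K^{(j)}$. Therefore $\mathcal K^*\subseteq\mathcal K^{(j+1)}$, which continues the induction. Because $\mathbf x^\circ\in\mathcal K^*\subseteq\mathcal K^{(j)}$, we also obtain

$$g\le2\Gamma_j\ \text{ on }\mathcal K^{(j+1)},\qquad g(\mathbf a^{(j+1)})\le2\Gamma_j-\xi.\tag{12}$$

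**Summing over phases.** Summing (11) gives

$$R_T\le\frac92\,dMS\sqrt{\ell'}\,\frac{\sqrt T}{1-2^{-1/2}}\le16MdS\sqrt{T\ell'}.$$

An action in phase $j+1$ is a convex combination of points of $\mathcal K^{(j+1)}$, with weight at least $\theta$ on $\mathbf a^{(j+1)}$. Its round satisfies $t<4\cdot2^j$. By (12),

$$g(\mathbf x_t)\le2\Gamma_j-\theta\xi\le H/\sqrt t-\theta\xi.$$

For $t=1$, this bound follows from (3). Summing over $t$ gives $C_T\le2H\sqrt T-\theta\xi T$ and $V_T\le2H\sqrt T$. If $\xi>0$, only rounds with $t<(H/(\theta\xi))^2$ contribute to $V_T$, so $V_T\le2H^2/(\theta\xi)$. $\square$

## E Proof of Theorem 3

**The instances.** Let $m=\lceil n^2\ln T\rceil$ and $\tau=3/n$. Take

$$\mathcal X=[0,m^{-1/2}]^{m\times n},\qquad\mathcal K=\Big\{\mathbf x\in\mathcal X:\sum_{j}x_{ij}\le2m^{-1/2}\text{ for all }i\in[m]\Big\}.$$

The cost is the deterministic function $s(\mathbf x)=m^{-1/2}\sum_{i,j}x_{ij}$, and $b=1$. On $\mathcal K$, the cost ranges over $[0,2]$ and $\|\mathbf x\|^2\le2$. Also $\xi=1$ and $\|\mathbf p\|=\sqrt n$.

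For $\omega\in[n]^m$, let $y_\omega(\mathbf x)=m^{-1/2}\sum_ix_{i,\omega_i}\in[0,1]$. Define

$$\psi(y)=\begin{cases}e^{-y},&y\le\tau,\\e^{-\tau}(1+\tau-y),&y\ge\tau,\end{cases}\qquad f_\omega=1-e^{-(s-y_\omega)}\psi(y_\omega).$$

Feedback is noiseless. The function $\psi$ is continuously differentiable. On $[0,1]$, both $\psi$ and $-\psi'$ are nonincreasing and take values in $(0,1]$. The partial derivatives of $f_\omega$ are

$$\frac{\partial f_\omega}{\partial x_{ij}}=m^{-1/2}e^{-(s-y_\omega)}\cdot\begin{cases}-\psi'(y_\omega),&j=\omega_i,\\\psi(y_\omega),&j\ne\omega_i.\end{cases}$$

Both $s-y_\omega$ and $y_\omega$ are nonnegative and nondecreasing in $\mathbf x$. Hence $f_\omega$ is monotone DR-submodular, takes values in $[0,1]$, and has gradient norm at most $\sqrt n$.

The point with entries $m^{-1/2}$ at the positions $(i,\omega_i)$, and zero elsewhere, has cost $1$. Its value is $1-\tau e^{-\tau}$. Thus $f_\omega(\mathbf x^*)\ge1-\tau$.

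**Hiding $\omega$.** Wherever $y_\omega\le\tau$, the value and gradient of $f_\omega$ equal those of $f_0=1-e^{-s}$. Draw $\omega$ uniformly. For fixed $\mathbf x\in\mathcal K$, the variable $y_\omega(\mathbf x)$ is a sum of $m$ independent terms in $[0,1/m]$, and its mean is $s(\mathbf x)/n\le2/n$. By Hoeffding's inequality,

$$\mathbb P(y_\omega(\mathbf x)>\tau)\le e^{-2m/n^2}\le T^{-2}.$$

Run the algorithm on $f_0$ and on $f_\omega$ with the same random seed. The actions of the first run are independent of $\omega$. With probability at least $1-1/T$, all of them satisfy $y_\omega\le\tau$. On that event the two runs coincide, by induction on $t$, and $f_\omega(\mathbf x_t)=1-e^{-s(\mathbf x_t)}$ in every round.

**The reward.** Take expectations over $\omega$ and the run on $f_\omega$. The exceptional event contributes at most $1$ to the expected total reward. Jensen's inequality and the hypothesis on $C_T$ give

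$$\mathbb E\sum_tf_\omega(\mathbf x_t)\le1+\mathbb E\sum_t\big(1-e^{-s(\mathbf x_t)}\big)\le1+T\big(1-e^{-1-\mathbb EC_T/T}\big)\le1+T\big(1-e^{\theta-1}\big).$$

Subtract this from $\alpha T(1-\tau)\ge(\alpha-\tau)T$. The stated bound holds on average over $\omega$, and hence for some $\omega$. $\square$

## F Proof of Theorem 4

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Let $\mathbf e_i$ denote the standard basis vectors.

**(i)** Let $\mathcal K=\{\mathbf x\in\mathbb R_+^2:x_1+x_2=1\}$ and $f_t\equiv0$. Set

$$\Delta=\max\Big\{4\xi,\frac1{6\sqrt T}\Big\}\le\frac14,\qquad b=\frac12-\Delta+\xi.$$

In instance $i\in\{1,2\}$, the vector $\mathbf p_t$ equals $\mathbf e_i$ with probability $\frac12+\Delta$ and equals the other basis vector otherwise. Then $g(\mathbf x)=2\Delta x_i-\xi$, so the slack is $\xi$.

The divergence between the two instances is $2\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$ per round. Let $n=\lceil1/(36\Delta^2)\rceil\le T$. For $t\le n$, the laws of the first $t-1$ observations are within total variation $\sqrt{8/36}<1/2$. Writing $\mathbb E^{(i)}$ for expectation in instance $i$, we get

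$$\mathbb E^{(1)}x_{t,1}+\mathbb E^{(2)}x_{t,2}=1+\mathbb E^{(1)}x_{t,1}-\mathbb E^{(2)}x_{t,1}\ge\frac12.$$

The average of $\mathbb Eg(\mathbf x_t)$ over the two instances is therefore at least $\Delta/2-\xi\ge\Delta/4$. Summing over $t\le n$, one instance has

$$\mathbb EV_T\ge\frac1{144\Delta}=\min\Big\{\frac{\sqrt T}{24},\frac1{576\xi}\Big\}.$$

If $\xi\le1/(24\sqrt T)$, then $n=T$, and the same sum bounds $\mathbb EC_T$.

**(ii)** Let $\mathcal K$ be the product of the probability simplex in $\mathbb R^4$ with $[0,1]$. Take $\mathbf p_t=\mathbf e_5$, $b=1/2$ and $\Delta=1/(8\sqrt T)$. Let $f_t(\mathbf x)=\sum_{j\le4}\zeta_{t,j}x_j$ for independent signs $\zeta_{t,j}$, and let the oracle return $\nabla f_t$.

In instance $i\in[4]$, the sign $\zeta_{t,i}$ has mean $\Delta$ and the others have mean zero. Then $f(\mathbf x)=\Delta x_i$ and $f(\mathbf x^*)=\Delta$.

Under the reference law in which all signs have mean zero, some $i$ has $\mathbb E[\frac1T\sum_tx_{t,i}]\le1/4$. The divergence from this law to instance $i$ is $-\frac T2\ln(1-\Delta^2)\le T\Delta^2$, so the total variation is at most $1/8$. In instance $i$, the same expectation is thus at most $3/8$. Consequently,

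$$\mathbb ER_T\ge T\Delta\Big(\frac12-\frac38\Big)=\frac{\sqrt T}{64}.\qquad\square$$
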